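# RATES OF CONVERGENCE FOR A LONGITUDINAL TREND WITH ARBITRARY UNIT EFFECTS AND AGE-DEPENDENT FOLLOW-UP

Claude

*Autonomous unpublished manuscript*

## Summary

We study short series in which the response of unit $i$ at age $t$ is $a_i+x^\top\beta+\mu(t)$ plus a correlated error. The unit effects $a_i$ are unrestricted, so $\mu$ must be learnt from changes within units. We suppose that $\mu$ has known Hölder smoothness $s\ge1$, and that the covariates are bounded and vary within units given the visit times. The ages at follow-up are smooth increasing functions, fixed or random, of the age at entry, and the youngest entrants are followed up within the range of entry ages.

We show that $\mu$ can be estimated, up to an additive constant, with mean squared error of order $n^{-2s/(2s+1)}$ whenever no monotone change of time scale makes the follow-up intervals independent of the age at entry. This is the optimal order when there are no unit effects, and no joint density for the visit times is needed. For a fixed three-visit schedule which links each age to infinitely many others, the rate is attainable if and only if the two follow-up maps do not commute. Under a slightly stronger overlap condition it is attained on an open dense set of three-visit schedules. The parameter $\beta$ is estimable at rate $n^{-1/2}$ whatever the schedule.

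*Key words:* Circle diffeomorphism; cohort effect; fixed effects; longitudinal data; minimax rate; semi-parametric regression; visit schedule.

## 1. Introduction

A principal reason for collecting longitudinal data is to separate change with age from lasting differences between individuals. This paper asks when that separation can be made non-parametrically with no loss in the rate of convergence.

Zeger & Diggle (1994) proposed the mean model $x^\top\beta+\mu(t)$ with $\mu$ an unknown smooth function, and Moyeed & Diggle (1994) derived rates for two kernel methods of fitting it. Their analysis excluded covariates which are constant in time. They examined that case numerically and suggested that such covariates become confounded with $\mu$. Later work, including Lin & Carroll (2001) and Wang, Carroll & Lin (2005), gives an efficient treatment when all relevant covariates are recorded and enter linearly. If some are unrecorded and are related to age at entry, as cohort effects are, the confounding is real and the marginal estimators of $\mu$ are in general inconsistent. Sørensen, Walhovd & Fjell (2021) describe the practical problem.

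The natural remedy is to give each unit its own unrestricted level. Non-parametric and semi-parametric models of this kind are studied by Baltagi & Li (2002), Su & Ullah (2006), Henderson, Carroll & Li (2008) and Mammen, Støve & Tjøstheim (2009). The results known to us which give the usual rate assume a joint density for the regressor at different visits, or an eigenvalue condition by which within-unit differences control $\mu$ in mean square. When visits follow a schedule, their times lie on a curve. There is then no joint density, and the eigenvalue condition can fail.

Scheduled observation is known to cause difficulty. In discrete age–period–cohort and panel models, identification depends on the arithmetic of the spacings (Holford, 2006; Okubo, 2026). Recovering a periodic function from differences at fixed lags is a form of boxcar deconvolution, whose rates depend on Diophantine properties of the lags (Johnstone & Raimondo, 2004; Pensky & Sapatinas, 2011). In these settings the lags do not vary with position.

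We allow the follow-up intervals to depend on the age at entry. Our main result is that, for smooth monotone follow-up rules with overlapping age ranges, the usual rate can fail only if some monotone time scale removes this dependence. For three visits we obtain a converse, and show that failure is exceptional.

Section 2 describes the model and Section 3 the estimators. Section 4 states the results and gives examples, and Section 5 discusses their limits. Proofs are in the Appendix.

## 2. The Model

There are $n$ units, each measured $m\ge2$ times, with $m$ fixed. We assume that

$$y_{ij}=a_i+x_{ij}^\top\beta+\mu(t_{ij})+\epsilon_{ij}\qquad(i=1,\dots,n;\ j=1,\dots,m),\tag{1}$$

where $\beta\in\mathbb R^p$. The $a_i$ may depend in any way on the times and covariates. The errors may have any correlation within units. In particular they may be the sum of a stationary process and measurement error, as in Moyeed & Diggle (1994).

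For $j\ge2$ put $Y_{ij}=y_{ij}-y_{i1}$, $X_{ij}=x_{ij}-x_{i1}$, $e_{ij}=\epsilon_{ij}-\epsilon_{i1}$ and $D_{ij}f=f(t_{ij})-f(t_{i1})$. Stacking over $j$ gives

$$Y_i=X_i\beta+D_i\mu+e_i.\tag{2}$$

Entry ages are scaled to $[0,1]$, and $B$ denotes a fixed, sufficiently large constant. A *visit map* is a continuously differentiable function $T$ on $[0,1]$ with

$$B^{-1}\le T'\le B,\qquad T(\tau)>\tau,\qquad T(0)<1.$$

It recalls at age $T(\tau)$ a unit which entered at age $\tau$. A *protocol* is a random visit map. A *schedule* is a design in which

$$t_{i1}=\tau_i,\qquad t_{ij}=T_j(\tau_i)\quad(j=2,\dots,m)$$

for fixed visit maps $T_2<\dots<T_m$, where $\tau_i$ has a density between $B^{-1}$ and $B$ on $[0,1]$. Its protocol chooses one of the $T_j$ uniformly at random.

Let $\mathcal T$ be the support of the protocol in the uniform topology. Put $U=(0,1)$ and

$$A=U\cup\bigcup_{T\in\mathcal T}T(U).$$

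This is an interval $(0,t^*)$ with $t^*>1$. A *clock* is a non-constant, non-decreasing function $H:A\to\mathbb R$ such that, for each $T\in\mathcal T$,

$$H\{T(\tau)\}-H(\tau)\ \text{ does not depend on }\tau\in U.\tag{3}$$

For example, $H(t)=t$ is a clock when the intervals do not depend on age, and $H(t)=\log(1+t)$ is a clock when they are proportional to $1+\tau$.

A *chain* is a finite composition of maps $T:U\to T(U)$, $T\in\mathcal T$, and their inverses. It is an increasing homeomorphism between open subintervals of $A$, and we count the identity as a chain. The *orbit* of $t$ is the set of its images under chains. These are the ages which can be compared with $t$ through a succession of within-unit differences. We often write $T\tau$ for $T(\tau)$ and $ST$ for $S\circ T$.

## 3. Semi-parametric Regression

### 3.1. Estimation of $\beta$

Let $\Omega_i=\Omega(t_i)$ be symmetric weight matrices with eigenvalues in $[B^{-1},B]$, where $t_i=(t_{i1},\dots,t_{im})$. Define $\hat\beta$ by minimizing

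$$\sum_i(Y_i-X_ib-D_if)^\top\Omega_i(Y_i-X_ib-D_if)+|b|^2+\int f'(t)^2\,dt\tag{4}$$

jointly over $b$ and $f$. The penalty does not grow with $n$, so the fitted $f$ is undersmoothed. It serves only to remove the trend.

### 3.2. Estimation of $\mu$

For $s\ge1$ and $r=\lceil s\rceil$, define the Hölder norm on $\mathbb R$ by

$$\|f\|_s=\sum_{j<r}\sup|f^{(j)}|+\sup_{t\ne t'}\frac{|f^{(r-1)}(t)-f^{(r-1)}(t')|}{|t-t'|^{s-r+1}}.$$

Let $u_{ij}(t)$ be the weights which minimize the strictly convex function

$$Q_t(u)=\sup_{\|f\|_s\le1}\Big\{\sum_{i,j}u_{ij}D_{ij}f-f(t)+f(0)\Big\}^2+\sum_{i,j}u_{ij}^2.\tag{5}$$

Our estimator of $\mu(t)-\mu(0)$ is

$$\hat\mu(t)=\sum_{i,j}u_{ij}(t)(Y_{ij}-X_{ij}^\top\hat\beta).\tag{6}$$

The weights depend only on $s$ and the observed times, so the protocol need not be known. Choosing weights by worst-case bias and variance is standard (Donoho, 1994; Armstrong & Kolesár, 2018). Our contribution is to determine how small (5) can be made.

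## 4. Asymptotic Behaviour

### 4.1. Assumptions

We use the following conditions.

(a) The arrays $(t_{ij},x_{ij},\epsilon_{ij})_{j\le m}$ are independent and identically distributed, with times in $[0,B]$. Given the times and covariates, the errors have mean zero and variance at most $\sigma^2$, where $\sigma>0$. Also $|\beta|\le L$ and $\|\mu\|_s\le L$, where $s\ge1$.

(b) Almost surely, $|x_{ij}|\le B$ and $\sum_j\operatorname{var}(X_{ij}\mid t_i)\succeq B^{-1}I$.

(c) The design *contains* a protocol $T$, in the sense that $\nu\ge B^{-1}\nu_T$. Here $\nu$ is the average over $j\ge2$ of the laws of $(t_{i1},t_{ij})$, and $\nu_T$ is the law of $(\tau,T\tau)$ with $\tau$ uniform on $[0,1]$ and independent of $T$. Almost surely, $T$ has $\lceil s\rceil$ continuous derivatives bounded by $B$.

Condition (b) holds for the covariate model $x_{ij}=g(t_{ij})+\eta_{ij}$ of Moyeed & Diggle (1994) when $g$ and $\eta$ are bounded and $\eta$ has non-singular covariance. No smoothness of $g$ is needed, and time-constant covariates are absorbed into $a_i$. Every sufficiently smooth schedule satisfies (c).

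Write $|f|_0^2=\inf_c\int_0^1(f-c)^2$. For a given law of the times and covariates, the minimax risk is

$$R_n=\inf_{\tilde\mu}\sup\mathrm E|\tilde\mu-\mu|_0^2.$$

The supremum is over all unit effects and over the parameters and error laws allowed by (a). Constants $c$ and $C$ may depend on the protocol and on $B,L,m,p,s,\sigma$, but not on $n$.

### 4.2. Theorems

The first theorem concerns $\beta$ and does not require $\mu$ to be identified. Let $\tilde X_i$ be the residual when each column of $X_i$ is projected on the closure of $\{D_if:\int f'^2<\infty\}$, in the inner product $\mathrm E(v^\top\Omega_iw)$. Put $\mathcal I=\mathrm E(\tilde X_i^\top\Omega_i\tilde X_i)$, which is non-singular by (b).

**Theorem 1.** *Under* (a) *and* (b),

$$\mathrm E\big(|\hat\beta-\beta|^2\mid t_1,\dots,t_n\big)\le C/n.\tag{7}$$

*For each fixed model satisfying these conditions,*

$$n^{1/2}(\hat\beta-\beta)=n^{-1/2}\sum_i\mathcal I^{-1}\tilde X_i^\top\Omega_ie_i+o_p(1).\tag{8}$$

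If $\Omega_i^{-1}$ is the conditional covariance of $e_i$, the limit law is $N(0,\mathcal I^{-1})$, and $\mathcal I$ is the efficient information in the Gaussian version of (2). The proof compares optimized weights with population weights, as in Hirshberg & Wager (2021).

The rate for $\mu$ rests on two lemmas. Call a non-degenerate compact interval $J\subset A$ a *fork* if two chains map it onto disjoint subintervals of its interior.

**Lemma 1.** *A protocol has no clock if and only if every orbit meets the interior of a fork.*

This is a version of an alternative familiar in one-dimensional dynamics; see Sacksteder (1965), Margulis (2000) and Deroin, Kleptsyn & Navas (2007). We give a direct proof for our partially defined maps. The next lemma turns a fork into an estimator.

**Lemma 2.** *Suppose that the protocol has the smoothness in* (c) *and has no clock, and let $\bar t<t^*$. For each $t\in[0,\bar t]$ and $0<h\le1/2$ there is a function $v(\tau,T)$ such that*

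$$\sup_{\|f\|_s\le1}\big|\mathrm E[v(\tau,T)\{f(T\tau)-f(\tau)\}]-f(t)+f(0)\big|\le Ch^s,\qquad \mathrm E\,v(\tau,T)^2\le C/h.$$

*Here $\tau$ is uniform and independent of $T$, and $C$ does not depend on $t$ or $h$.*

These are the orders of bias and variance for an ordinary kernel of bandwidth $h$, although only within-unit differences are used.

**Theorem 2.** *Suppose that* (a)–(c) *hold and that the protocol has no clock. Then, for every $\bar t<t^*$, there is a constant $C$ such that*

$$\sup_{0\le t\le\bar t}\mathrm E\{\hat\mu(t)-\mu(t)+\mu(0)\}^2\le Cn^{-2s/(2s+1)}.\tag{9}$$

*If each $t_{ij}$ also has a bounded density, then $R_n\asymp n^{-2s/(2s+1)}$.*

The reason is as follows. To compare $\mu$ at two nearby ages, move both into a fork and apply its two chains repeatedly in random order. The two ages approach each other exponentially fast, so after about $\log(1/h)$ steps the remaining difference in $\mu$ is negligible. Each step must be estimated from data, and this alone would cost a logarithmic factor. However, the $k$th step is averaged over $2^k$ routes, and the resulting fall in variance makes the errors summable.

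For three visits we can say when the usual rate holds. Consider a schedule with visits at $\tau<S\tau<T\tau$, where $S$ and $T$ are of class $C^{r_0}$ and $r_0=\max(2,\lceil s\rceil)$. We say that $S$ and $T$ *commute* if $ST=TS$ on $[0,T^{-1}(1)]$, the interval on which both sides are defined.

**Theorem 3.** *Under* (a) *and* (b), *the following hold for such a schedule.*

(i) *If $S$ and $T$ commute, then $n^{2s/(2s+1)}R_n\to\infty$.*

(ii) *If $S$ and $T$ do not commute and no orbit is finite, there is no clock.*

*Thus, when no orbit is finite, $R_n=O(n^{-2s/(2s+1)})$ if and only if $S$ and $T$ do not commute.*

Part (i) does not assume that a smooth change of time turns $S$ and $T$ into translations. The last theorem shows that, with a little more overlap, the favourable case is typical.

**Theorem 4.** *Consider the three-visit schedules of class $C^{r_0}$ with $TS(0)<1$.*

(i) *If $ST\ne TS$ at every point of $(0,S(0)]$, there is no clock.*

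(ii) *The schedules with no clock form an open dense subset in the $C^{r_0}$ topology. Moreover, for any $S$ and $T$, the pair $(S,T+P)$ has no clock for Lebesgue-almost every cubic polynomial $P$ for which it belongs to this class.*

### 4.3. Examples

*A drifting interval.* Let the visits be at $\tau$, $\tau+0.1$ and $\tau+d(\tau)$, where $d$ is smooth, $0.1<d<0.5$ and $d'>-1$. Then $TS\tau-ST\tau=d(\tau+0.1)-d(\tau)$. Every constant $d$ gives a rate slower than the usual one, and every strictly monotone $d$ gives the usual rate. Thus $d=0.2$ leaves all functions of period $0.1$ unidentified, whereas $d=0.2+0.01\tau$ is rate-optimal.

*Two visits.* A fixed two-visit schedule never identifies $\mu$. With $\Pi$ as in (14) below, every $F\circ\Pi$ with $F$ of period 1 has zero differences. Three is therefore the least possible number of visits for a schedule. Two visits do suffice if units are randomized between two maps which have no common clock.

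*A joint density.* Suppose that $(t_{i1},t_{i2})$ has a density bounded below on the band $0\le t\le1$, $|t'-t-\Delta|\le\eta$, where $0<\eta<\Delta<1-\eta$. The design contains the protocol $T\tau=(1+\alpha)\tau+\Delta+\zeta$, with $\alpha$ and $\zeta$ independent and uniform on $[-\eta/2,\eta/2]$. The translations in its support force a monotone solution of (3) to be affine on $(0,1+\Delta)$, and the maps with $\alpha\ne0$ force the slope to be zero. Theorem 2 therefore covers this familiar case.

*No identification in mean square.* Take

$$S\tau=\tau+0.1,\qquad T\tau=2\tau+0.2-\frac{3}{40\pi}\sin(20\pi\tau).$$

Then $TS-ST=0.1$, so the usual rate holds. Modulo $0.1$, however, $T$ induces a map of the circle with an attracting fixed point at 0. A short arc just to the right of 0 meets each orbit of this map at most once. Any bounded measurable function on that arc can be extended to be constant on orbits and zero elsewhere. The operator $f\mapsto D_if$ thus has an infinite-dimensional null space in $L^2$. Theorem 2 cannot be obtained from an eigenvalue bound on that space.

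*Finite orbits.* In the first example let $d$ be $0.2$ plus a small bump supported in $(0.01,0.02)$. The maps do not commute, but every function of period $0.1$ which vanishes on $[0.01,0.02]$ is unidentified. The orbit condition in Theorem 3(ii) therefore cannot be dropped.

## 5. Discussion

Within our class of designs, unrestricted time-constant confounding can slow the estimation of a smooth trend only if the protocol has a clock. The common practice of recalling everyone after the same intervals falls into this exceptional class. Under the conditions of the first example, letting one interval drift with age at entry is enough to leave it, with no randomization and no arithmetic condition on the intervals.

The classification is not complete. A clock does not always prevent the usual rate, since the third example includes continuously distributed intervals which are independent of age. We prove a converse only for three-visit schedules, and leave open the non-commuting ones with a finite orbit.

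Our constants depend on the protocol, and we claim no uniformity as it approaches one with a clock. A very slight drift may therefore need a very large sample. We have also taken $s$ as known and worked with Hölder classes. Data-based choice of $s$ and finite-sample performance remain to be studied.

## Appendix: Proofs of Theorems

**Proof of Theorem 1.** Multiplying (2) by $\Omega_i^{1/2}$ changes only constants, so take $\Omega_i=I$. On the Hilbert space $\mathbb R^p\times L^2[0,B]$ define the uniformly bounded operators $Z_i(b,f')=X_ib+D_if$, and put $\theta=(\beta,\mu')$. Fix a unit vector $d\in\mathbb R^p$ and set

$$\ell=(d,0),\qquad z=\Big(I+\sum Z_i^*Z_i\Big)^{-1}\ell,\qquad u_i=Z_iz.$$

Then $z=\ell-\sum Z_i^*u_i$ and

$$d^\top(\hat\beta-\beta)=\sum u_i^\top e_i-\langle z,\theta\rangle.\tag{10}$$

The vector $u$ minimizes $G(v)=\|\ell-\sum Z_i^*v_i\|^2+\sum|v_i|^2$. Its minimum is $G(u)=\langle\ell,z\rangle$, and

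$$G(v)-G(u)=\Big\|\sum Z_i^*(v_i-u_i)\Big\|^2+\sum|v_i-u_i|^2.\tag{11}$$

By (10), the mean squared error given the times and covariates is at most $CG(u)$.

Put $\eta_i=X_i-\mathrm E(X_i\mid t_i)$, $M=\sum\mathrm E(\eta_i^\top\eta_i\mid t_i)$ and $v_i=\eta_iM^{-1}d$. Condition (b) gives $|v_i|\le C/n$. Given the times, the $Z_i^*v_i$ are independent and their sum has mean $\ell$. Hence the conditional mean of $G(v)$ is at most $C/n$, which proves (7).

For (8), put $v_i^0=\tilde X_i\mathcal I^{-1}d/n$, $\Sigma=\mathrm EZ_i^*Z_i$ and $\hat\Sigma=n^{-1}\sum Z_i^*Z_i$. Then

$$\xi_n=n^{1/2}\Big(\ell-\sum Z_i^*v_i^0\Big)$$

is a normalized sum of independent, identically distributed, centred, square-integrable terms. These are almost surely orthogonal to the null space of $\Sigma$. With $\kappa=n^{-1/4}$, dominated convergence gives

$$\mathrm E\|\kappa(\Sigma+\kappa)^{-1}\xi_n\|^2=\mathrm E\|\kappa(\Sigma+\kappa)^{-1}\xi_1\|^2\to0.$$

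Also $\|\hat\Sigma-\Sigma\|=O_p(n^{-1/2})$, because the summands have bounded Hilbert–Schmidt norm.

Take $v_i=v_i^0+n^{-3/2}Z_i(\Sigma+\kappa)^{-1}\xi_n$. Then $\sum|v_i-v_i^0|^2=o_p(n^{-1})$ and

$$\ell-\sum Z_i^*v_i=n^{-1/2}(\kappa+\Sigma-\hat\Sigma)(\Sigma+\kappa)^{-1}\xi_n=o_p(n^{-1/2}).$$

Thus $nG(v)\to d^\top\mathcal I^{-1}d$ in probability. On the other hand, for every fixed $\vartheta\ne0$,

$$nG(u)\ge\frac{\langle\ell,\vartheta\rangle^2}{n^{-1}\|\vartheta\|^2+\langle\vartheta,\hat\Sigma\vartheta\rangle}.$$

Choose $\vartheta=(\mathcal I^{-1}d,-f')$, with $D_if$ approaching the projection of $X_i\mathcal I^{-1}d$. This gives $nG(u)\ge d^\top\mathcal I^{-1}d-o_p(1)$. By (11), $\|z\|^2+\sum|u_i-v_i^0|^2=o_p(n^{-1})$. Equation (8) follows from (10) and the conditional Chebyshev inequality. ∎

**Proof of Lemma 1.** Chains preserve the increments of a clock. The increment over a fork is therefore at least twice itself, and so is zero. If every orbit meets the interior of a fork, a clock would be locally constant, and hence constant.

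Conversely, suppose there is no clock. Fix a visit map $S\in\mathcal T$ and a point $a\in U$ with $Sa<1$. Every orbit meets $U$, and repeated use of $S$ or $S^{-1}$ shows that it meets $K=[a,Sa]$. Let $O\supset K$ be an open interval with compact closure in $A$. Any compact interval in $A$ can be cut into finitely many closed pieces, each mapped into $O$ by a chain.

*Step 1. Every orbit has infinitely many points in $O$.* Otherwise it has finitely many in each compact interval. The function whose increment over $(u,v]$ counts these points is then a clock.

*Step 2. Every $x\in A$ has a compact interval neighbourhood $J$ and chains $\gamma_k$, defined on $J$, such that $\gamma_k(J)$ shrinks to a point of $A$.* Suppose not. We imitate the construction of Haar measure. For large $k$ let $J_k=[x-1/k,x+1/k]$, and let $N_k(u,v)$ be the largest number of pairwise disjoint images of $J_k$ under chains which lie in $[u,v]\subset A$. This number is finite, since otherwise $[u,v]$ would contain arbitrarily short images. For $u\le v\le w$,

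$$|N_k(u,w)-N_k(u,v)-N_k(v,w)|\le1.$$

Moreover $N_k(\gamma u,\gamma v)=N_k(u,v)$ for any chain $\gamma$ defined on $[u,v]$.

Let $n_k$ be the value of $N_k$ on the closure of $O$. Step 1, applied to $x$, gives $n_k\to\infty$. Cutting into pieces shows that $N_k(u,v)/n_k$ is bounded for fixed $u,v$. Apply Helly's selection theorem to the functions equal to $N_k(a,v)/n_k$ for $v\ge a$ and to $-N_k(v,a)/n_k$ for $v<a$. Along a subsequence, $N_k(u,v)/n_k\to H(v)-H(u)$ for all $u\le v$. The function $H$ is non-decreasing, increases by 1 across the closure of $O$, and satisfies (3). This is a contradiction.

*Step 3.* Fix $t\in A$. The closure of its orbit in $A$ is invariant under chains. All non-empty closed invariant sets meet the compact set $K$, so by Zorn's lemma this closure contains a minimal such set $M$. The accumulation points of $M$ form a closed invariant set, which is non-empty by Step 1. Hence $M$ has no isolated points.

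Take $x\in M$, with $J$ and $\gamma_k$ as in Step 2. The point $y=\lim\gamma_k(x)$ belongs to $M$, so its orbit is dense in $M$. There are therefore chains $\alpha_0,\alpha_1$ which send $y$ to distinct interior points of $J$. For large $k$, the chains $\alpha_0\gamma_k$ and $\alpha_1\gamma_k$ make $J$ a fork. The orbit of $t$ has $x$ in its closure, and so meets the interior of $J$. ∎

**Proof of Lemma 2.** Say that a linear functional $\Lambda(f)$ is *represented with error $\alpha$ and norm $\lambda$* if some $v$ satisfies

$$\sup_{\|f\|_s\le1}\big|\mathrm E[v(\tau,T)\{f(T\tau)-f(\tau)\}]-\Lambda(f)\big|\le\alpha,\qquad(\mathrm Ev^2)^{1/2}\le\lambda.$$

Errors and norms add when functionals are added.

*Step 1. One map.* Let $K_h(x,\tau)$ be a boundary-corrected kernel on $[0,1]$, bounded by $C/h$ and zero for $|x-\tau|>h$, such that

$$\Big|\int_0^1K_h(x,\tau)g(\tau)\,d\tau-g(x)\Big|\le Ch^s\|g\|_s.$$

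A one-sided polynomial kernel of order $\lceil s\rceil$, directed towards the midpoint, has these properties.

Let $\mathcal N$ be a set of maps of probability $\pi_0>0$, and draw $\tilde T$ from the protocol conditioned on $\mathcal N$. Let $\xi\in[0,1]$ be random, with $\Pr(\xi\in Z\mid\tilde T)\le\kappa$ for every interval $Z$ of length $h$. Put

$$v(\tau,T)=\pi_0^{-1}1_{\mathcal N}(T)\,\mathrm E\{K_h(\xi,\tau)\mid\tilde T=T\}.$$

Then $|v|\le C\kappa/h$ and $\int|v|\,d\tau\le C$. By (c), the function $f\circ T-f$ has Hölder norm at most $C$ on $[0,1]$. Thus $\mathrm E\{f(\tilde T\xi)-f(\xi)\}$ is represented with error $Ch^s$ and norm $C(\kappa/h)^{1/2}$.

*Step 2. One chain.* Take a chain defined on a compact interval. Replace each map occurring in it by an independent draw from the protocol, conditioned on a small uniform neighbourhood of that map. If the neighbourhoods are small enough, the resulting random chain $\Gamma$ is defined on the interval and is as close as we wish to the original chain. It is bi-Lipschitz with a non-random constant.

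Let $W$ be a random point of the interval, independent of $\Gamma$, with $\Pr(W\in Z)\le\kappa$ whenever $|Z|\le h$. The difference $\mathrm Ef(\Gamma W)-\mathrm Ef(W)$ telescopes into finitely many terms $\pm\mathrm E\{f(\tilde T\xi)-f(\xi)\}$. Here $\xi$ is the input of a forward map or the output of an inverse map. Each map is independent of its input, so the Lipschitz bounds give $\Pr(\xi\in Z\mid\tilde T)\le C\kappa$. By Step 1,

$$\mathrm Ef(\Gamma W)-\mathrm Ef(W)\ \text{ is represented with error }Ch^s\text{ and norm }C(\kappa/h)^{1/2}.\tag{12}$$

*Step 3. A fork.* Randomize the two chains of a fork $J$ as in Step 2. We obtain $\Gamma^0$ and $\Gamma^1$, which map $J$ into fixed subintervals of $J$ at distance $\rho>0$ from each other. Let $\lambda\ge2$ bound the Lipschitz constants of their inverses. Take independent copies $(\Gamma_k^0,\Gamma_k^1)$ and independent fair digits $\iota_k\in\{0,1\}$. For an independent starting point $W_0\in J$, define

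$$W_k=\Gamma_k^{\iota_k}(W_{k-1}).$$

Condition on $W_0$ and on all the random chains, and consider two different digit sequences of length $k$. At their last differing position, the two images of $J$ are at distance at least $\rho$. Thereafter the same maps act on both. This has two consequences.

First, the $2^k$ images of $J$ are disjoint, so their average length is at most $2^{-k}|J|$. If $W_k'$ is driven by the same maps and digits from another starting point $W_0'$, then

$$|\mathrm Ef(W_k)-\mathrm Ef(W_k')|\le C2^{-k}\qquad(\|f\|_s\le1).\tag{13}$$

Secondly, if $l\le k$ and $|Z|<\rho\lambda^{-l}$, the event $W_k\in Z$ determines the last $l$ digits. Hence, for every interval $Z$,

$$\Pr(W_k\in Z)\le2^{-k}+C|Z|^\delta,\qquad\delta=\log2/\log\lambda.$$

Let $k_*=\lceil s\log_2(1/h)\rceil$. For $0\le k<k_*$, apply (12) to the two branches of $\mathrm Ef(W_{k+1})-\mathrm Ef(W_k)$, using bandwidth $h_k=h/(k+1)^2$. The total error is at most $C\sum h_k^s\le Ch^s$. The total norm is at most

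$$Ch^{-1/2}\sum_{k<k_*}(k+1)(2^{-k}+h^\delta)^{1/2}\le Ch^{-1/2}(1+k_*^2h^{\delta/2})\le Ch^{-1/2}.$$

Do the same for $W_k'$ and use (13) at $k=k_*$. It follows that $\mathrm Ef(W_0)-\mathrm Ef(W_0')$ is represented with error $Ch^s$ and norm $Ch^{-1/2}$, uniformly in the starting laws.

*Step 4. All ages.* By Lemma 1, each point of $(0,\bar t]$ has a compact neighbourhood which a chain maps into the interior of a fork. The same holds for a one-sided neighbourhood of 0 if we first apply a visit map in $\mathcal T$, which is defined on the closed interval. Randomize this chain. By (12) with $\kappa=1$ and Step 3, the contrast $f(t')-f(t'')$ has the required representation for all $t',t''$ in the neighbourhood. Finitely many such neighbourhoods cover $[0,\bar t]$, so $f(t)-f(0)$ is a sum of a bounded number of these contrasts. ∎

For lower bounds we use the following lemma.

**Lemma 3.** *Write $f_\theta=\sum_{l=1}^M\theta_lf_l$. Suppose that*

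$$\|f_\theta\|_s\le C_0\quad\text{and}\quad n\,\mathrm E|D_1f_\theta|^2\le C_0|\theta|^2\qquad(\theta\in[-1,1]^M).$$

*Then $R_n\ge c\sum_l|f_l|_0^2$, where $c>0$ depends only on $C_0$, $L$ and $\sigma$.*

**Proof.** After rescaling the $f_l$, assume that $\|f_\theta\|_s\le L$. Take $\beta=0$, $\mu=f_\theta$, $a_i=-f_\theta(t_{i1})$ and independent $N(0,\sigma^2)$ errors. This is a Gaussian linear model, and its Fisher information $F_n$ satisfies $F_n\preceq CI$.

Give the $\theta_l$ independent priors with density $\cos^2(\pi\theta_l/2)$ on $[-1,1]$. Each prior has information $\pi^2$. The van Trees inequality (Van Trees, 1968; Gill & Levit, 1995) states that every estimator satisfies

$$\mathrm E(\hat\theta-\theta)(\hat\theta-\theta)^\top\succeq(F_n+\pi^2I)^{-1}\succeq cI.$$

The Bayes estimator of $\mu$ is $f_{\hat\theta}$, with $\hat\theta$ the posterior mean. Taking the trace against the Gram matrix of the $f_l$ gives the result. ∎

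**Proof of Theorem 2.** Take $v$ from Lemma 2. Let $\bar v(t',t'')$ be its conditional mean given $(\tau,T\tau)=(t',t'')$, and let $\varrho=d\nu_T/d\nu\le B$. Define

$$u^0_{ij}=\frac{(\varrho\bar v)(t_{i1},t_{ij})}{n(m-1)}.$$

Then $\mathrm E\sum(u_{ij}^0)^2\le C/(nh)$. Also $\mathrm E\sum u^0_{ij}D_{ij}f$ is within $Ch^s$ of $f(t)-f(0)$ whenever $\|f\|_s\le1$.

Write $D_{ij}f=\int_0^Bf'\chi_{ij}$, where $\chi_{ij}$ is the signed indicator of the interval from $t_{i1}$ to $t_{ij}$. The Cauchy–Schwarz inequality and independence between units give

$$\mathrm E\sup_{\|f\|_s\le1}\Big|\sum\{u^0_{ij}D_{ij}f-\mathrm E(u^0_{ij}D_{ij}f)\}\Big|^2\le B\sum_i\mathrm E\Big\|\sum_ju^0_{ij}\chi_{ij}\Big\|_{L^2}^2\le\frac C{nh}.$$

Consequently $\mathrm E\min Q_t\le\mathrm EQ_t(u^0)\le C\{h^{2s}+(nh)^{-1}\}$.

The error of (6) is

$$\Big\{\sum u_{ij}D_{ij}\mu-\mu(t)+\mu(0)\Big\}+\sum u_{ij}e_{ij}-\Big(\sum u_{ij}X_{ij}\Big)^\top(\hat\beta-\beta).$$

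Given the times, the first two terms have mean square at most $C\min Q_t$. So does the third, by (7) and the bound $|\sum u_{ij}X_{ij}|^2\le Cn\min Q_t$. Taking $h=\tfrac12n^{-1/(2s+1)}$ proves (9). Its case $\bar t=1$ gives the upper bound on $R_n$.

For the lower bound, apply Lemma 3 to $\lfloor1/h\rfloor$ disjoint smooth bumps in $[0,1]$, each of width $h$ and height $h^s$. Bounded densities give $n\mathrm E|D_1f_\theta|^2\le Cnh^{2s+1}|\theta|^2$, and hence $R_n\ge ch^{2s}$. ∎

**Proof of Theorem 3.** There is a $C^{r_0}$ function $\Pi$ on $[0,S(1)]$, with positive derivative, such that

$$\Pi(S\tau)=\Pi(\tau)+1\qquad(0\le\tau\le1).\tag{14}$$

To obtain it, choose $\Pi$ on $[0,S(0)]$ with compatible derivatives at the two ends, and extend by (14).

We use the following classical facts about an orientation-preserving $C^2$ diffeomorphism $R$ of the circle $\mathbb R/\mathbb Z$ (Herman, 1979; de Melo & van Strien, 1993, Chapter I). Let $V$ be the total variation of $\log R'$.

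(D1) If the arcs $I,RI,\dots,R^{k-1}I$ have disjoint interiors, then $\log(R^k)'$ varies by at most $V$ on $I$.

(D2) If $R$ has no periodic point, its rotation number is irrational and every forward orbit is dense. The continued-fraction denominators $q_1<q_2<\cdots$ of the rotation number satisfy $|\log(R^{q_i})'|\le V$.

(D3) In that case, for each $q=q_{N+1}$ there is an arc $I$ whose first $q$ iterates have disjoint interiors and whose first $2q$ iterates cover the circle. Here $I$ itself counts as the first iterate.

*Part* (i). Put $\tau_1=T^{-1}(1)$. Commutation gives $TS\tau_1=S(1)$, so $R=\Pi T\Pi^{-1}$ is defined on $[\Pi(0),\Pi(\tau_1)+1]$. This interval has length greater than 1, and $R(x+1)=R(x)+1$ wherever both sides are defined. Hence $R$ extends to the lift of a $C^{r_0}$ circle diffeomorphism, also denoted by $R$.

Extend $\Pi$ to $[0,T(1)]$ by $\Pi T=R\Pi$. If $F$ has period 1 and $f=F\circ\Pi$, then

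$$f(S\tau)-f(\tau)=0,\qquad f(T\tau)-f(\tau)=(F\circ R-F)(\Pi\tau).$$

The function $f$ extends to $\mathbb R$ with $\|f\|_s\le C\|F\|_s$, and $\mathrm E|D_1f|^2\le C\|F\circ R-F\|_{L^2}^2$. Also $|f|_0^2\ge c\|F\|_{L^2}^2$ when the support of $F$ has sufficiently small measure. We may therefore construct the functions for Lemma 3 on the circle.

Given an arc $I$, write $\ell_k=|R^kI|/|I|$. Place $\lfloor|I|/z\rfloor$ disjoint open arcs $Z$ of length $z$ in $I$. Let $\psi_Z$ be a fixed non-negative smooth bump rescaled to $Z$. For a finitely supported sequence $\omega_k\in[0,1]$, put

$$F_Z=h^s\sum_k\omega_k\,\psi_Z\circ R^{-k},\qquad\text{so that}\qquad F_Z\circ R-F_Z=h^s\sum_k(\omega_{k+1}-\omega_k)\,\psi_Z\circ R^{-k}.\tag{15}$$

In each construction below we fix an integer $N$ and let $h\to0$, with $z$ proportional to $h$. For the finitely many $k$ involved we shall have $(R^k)'\asymp\ell_k$ on $I$, with constants independent of $N$. By the chain rule, for small $h$ and $|\theta_Z|\le1$, the derivative of order $j\le\lceil s\rceil$ of $\sum_Z\theta_Z\psi_Z\circ R^{-k}$ is at most $C(z\ell_k)^{-j}$. Indeed the terms containing higher derivatives of $R^{-k}$ are $O(z^{1-j})$. Interpolation gives

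$$\Big\|h^s\sum_Z\theta_Z\psi_Z\circ R^{-k}\Big\|_s\le C\Big(\frac h{z\ell_k}\Big)^s.\tag{16}$$

A sum of functions supported in arcs with disjoint interiors has Hölder norm at most a constant times the largest of their norms. All constants below are independent of $N$.

*Case 1. $R$ has no periodic point.* Take $q=q_{N+1}$ and $I$ as in (D3). By (D1) and (D2), we have $(R^k)'\asymp\ell_k$ on $I$ for $0\le k\le5q$, and $\ell_{k+q_i}\asymp\ell_k$ for every $i$. Let $\ell_*=\ell_{k_0}$ be the least of $\ell_0,\dots,\ell_{q-1}$. Then

$$\ell_k\ge c\ell_*\quad(0\le k\le5q),\qquad\sum_{2q\le k<3q}|R^kI|\ge c.$$

Take $z=h/\ell_*$ and

$$\omega_k=N^{-1}\#\{i\le N:\ k_0+q_i<k\le k_0+q_i+3q\}.$$

This sequence vanishes outside $0<k<5q$ and equals 1 for $2q\le k<3q$. It has $2N$ jumps of size $1/N$, each at an index with $\ell_k\asymp\ell_*$.

The arcs $R^kI$, $0\le k<5q$, fall into five families with disjoint interiors. Thus (15) and (16) give

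$$\|F_\theta\|_s\le C,\qquad\|F_\theta\circ R-F_\theta\|_{L^2}^2\le Ch^{2s+1}|\theta|^2/N,\qquad\sum_Z\|F_Z\|_{L^2}^2\ge ch^{2s}.$$

Take $nh^{2s+1}=N$. Lemma 3 gives $R_n\ge c(N/n)^{2s/(2s+1)}$ for all large $n$.

*Case 2. $R$ has a periodic point, of least period $q$.* If $R^q$ is the identity, the sum of the $q$ iterates of a narrow bump is non-constant and invariant. Lemma 3 then bounds $R_n$ away from zero.

Otherwise, a short closed arc $I$ about a non-periodic point has pairwise disjoint iterates $R^kI$, $k\in\mathbb Z$. Thus $\ell_k\to0$ as $|k|\to\infty$, and (D1), applied to $R$ and $R^{-1}$, gives $(R^k)'\asymp\ell_k$ on $I$ for all $k$.

Fix $\lambda>\max(2,\sup R',\sup1/R')$. For $i=1,\dots,N$, let $k_i^+$ and $k_i^-$ be the positive and negative integers nearest to zero for which $\ell_k\le\lambda^{-i}$. Then $\ell_k>\lambda^{-i-1}$ for $k_i^-\le k\le k_i^+$, so these $2N$ integers are distinct. For each $i$ form the functions (15) with

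$$z=\lambda^ih,\qquad\omega_k=1(k_i^-<k\le k_i^+),$$

and use all $N$ families together.

By (16), the part of $F_\theta$ on $R^kI$ has norm at most $C\sum(\lambda^i\ell_k)^{-s}$, summed over those $i$ with $\lambda^{i+1}\ell_k>1$. This is bounded. The functions $F_Z\circ R-F_Z$ have disjoint supports, up to endpoints, and squared norms at most $Ch^{2s+1}$. The terms with $k=0$ give $\sum\|F_Z\|_{L^2}^2\ge cNh^{2s}$. With $nh^{2s+1}=1$, Lemma 3 gives $R_n\ge cNn^{-2s/(2s+1)}$ for all large $n$.

Since $N$ is arbitrary in both cases, (i) follows.

*Part* (ii). Suppose that $H$ is a clock, with $HS=H+c_S$ and $HT=H+c_T$ on $U$. These relations show that $H$ is bounded. Also $c_S>0$, since otherwise $H$ would be constant on $U$ and hence on $A$.

The points where $H$ jumps by at least a given positive amount form a finite invariant set. As no orbit is finite, $H$ is continuous. Next suppose that $c_S,c_T\in\eta\mathbb Z$ for some $\eta>0$. Only countably many values are taken by $H$ on an interval, so we can choose $h_0$ in its range such that $h_0+\eta\mathbb Z$ avoids them all. Then $H^{-1}(h_0+\eta\mathbb Z)$ is finite, non-empty and invariant, which is impossible. Hence $c_T/c_S$ is irrational.

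There is a $\tau\in(0,T^{-1}(1))$ with $ST\tau\ne TS\tau$. The clock has the same value at these two ages. It is therefore constant on one side of $ST\tau$, and so on one side of $\tau$. Choose $a\in(0,T^{-1}(1))$ near which $H$ is constant, and let $b$ be the least point with $H(b)=H(Sa)$. Then $a<b<Sa$, and $Tb$ is the least point at which $H$ takes the value $H(TSa)=H(STa)$. Since $H$ is constant near $STa$, we have $Tb<STa$.

We can therefore choose a $C^2$ map $T_1$ on $[a,Sa]$, with positive derivative, which equals $T$ on $[a,b]$ and $STS^{-1}$ near $Sa$. It satisfies $HT_1=H+c_T$, because $H$ is constant on $[b,Sa]$ and on $[Tb,STa]$. The map $R=\Pi T_1\Pi^{-1}$ extends to the lift of a $C^2$ circle diffeomorphism. The function $G=H\circ\Pi^{-1}/c_S$ extends to $\mathbb R$ with

$$G(x+1)=G(x)+1,\qquad G\circ R=G+c_T/c_S.$$

Thus $R$ has no periodic point. But $G$ is constant on an arc, and a forward orbit starting in that arc never returns to it. This contradicts (D2), so there is no clock. The final assertion follows from (i) and Theorem 2. ∎

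**Proof of Theorem 4.** Suppose that $E$ is a finite orbit. It meets $U$, and repeated use of $S^{-1}$ shows that it meets $(0,S(0)]$. For $z$ in this intersection, $Sz<Tz\le TS(0)<1$, so $STz$ and $TSz$ belong to $E$. The function $\#\{E\cap(0,t]\}$ is a clock and is one-to-one on $E$. Therefore

$$STz=TSz\qquad\text{for all }z\in E\cap(0,S(0)].\tag{17}$$

Part (i) now follows from Theorem 3(ii).

For openness in (ii), take a schedule with no clock. Cover a compact neighbourhood of $K=[a,Sa]$, from the proof of Lemma 1, by finitely many compact intervals, each mapped by a chain into the interior of a fork. These finitely many inclusions and separations persist under small perturbations of $S$ and $T$. Every orbit of the perturbed schedule still meets the neighbourhood. By Lemma 1, that schedule has no clock.

It remains to prove the assertion about $\tilde T=T+P$, which implies density. By Theorem 3(ii), a clock requires either commutation or a finite orbit.

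If the maps commute, then $\tilde TSz=S\tilde Tz$ at the fixed age $z=S(0)/2$. By Lagrange interpolation at $0,z,Sz,1$, the cubic $P$ is a locally Lipschitz function of the three numbers $\tilde Tz,P(0),P(1)$.

If there is a finite orbit, it contains points $z,z'\in(0,S(0)]$ with $\tilde Tz=S^kz'$ for some $k\ge0$. By (17),

$$\tilde Tz=S^kz',\qquad\tilde TSz=S^{k+1}z',\qquad\tilde TSz'=S\tilde Tz'.$$

When $z\ne z'$, the points $z,z',Sz,Sz'$ are distinct, and $P$ is a locally Lipschitz function of $z,z',\tilde Tz'$. When $z=z'$, it is a locally Lipschitz function of $z,P(0),P(1)$.

The exceptional cubics thus lie in countably many locally Lipschitz images of subsets of $\mathbb R^3$. They have Lebesgue measure zero in $\mathbb R^4$. ∎
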